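# Lower Bounds on the Failure Probability of Iterative Coordinate Descent for Penalized Quantile Regression With Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QICD algorithm of Peng and Wang (2015) fits nonconvex penalized quantile regression by exact coordinate minimization. Its convergence theorem assumes that a surrogate objective is regular at the cluster points. We show that, without this assumption, the conclusion fails on typical data. Consider a model with an unpenalized intercept and $s$ active Gaussian covariates, where $s$ is at most a small multiple of the sample size $n$. Center the covariates, and draw the quantile level uniformly from an interval $((k-1)/n,k/n]$ bounded away from 0 and 1. Then QICD reaches the oracle estimator with probability $O(s^{-1/2}\log^{3/2}s)$, however long it runs. For SCAD or MCP with independent covariates, strong signals, suitable tuning and $s\to\infty$, the run from zero has no stationary cluster point, with probability tending to one. In the latter model we also treat uncentered covariates and a fixed level, assuming a Poisson sample size and sufficiently heavy error tails. The limiting failure probability is then at least $1-1/b$ at a level with denominator $b$, and equals one at an irrational level.

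**Key Words:** Coordinate descent; MCP; Oracle estimator; Regression rank scores; SCAD; Stationary point.

## 1. INTRODUCTION

We consider a sample $\{Y_i,\mathbf x_i\}$, $i=1,\dots,n$, where $\mathbf x_i=(1,x_{i1},\dots,x_{ip})^T$ and only $s$ of the $p$ covariates are relevant. Nonconvex penalized quantile regression aims to reproduce the *oracle estimator*, which is the unpenalized fit on the relevant covariates. Under suitable conditions, this estimator is a local minimum of the penalized objective (Wang, Wu, and Li 2012), and it can be found by solving a few linear programs (Fan, Xue, and Zou 2014).

Peng and Wang (2015) replaced the linear programs by coordinate descent and obtained the much faster QICD algorithm. Their Theorem 1 states that cluster points of QICD are stationary, provided that a convex surrogate is *regular* there in the sense of Tseng (2001). Regularity means that a point with no descent direction along a coordinate axis has no descent direction at all.

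It is known that coordinate descent for absolute loss can stall on particular datasets (Li and Arce 2004; Wu and Lange 2008). Kim and Basu (2025) observed stalling along regularization paths and left an analysis of the regularity assumption open. Naik and Kundu (2026) also assumed regularity, and noted that it had not been established for their designs. A stalling point does not show that the algorithm is likely to fail, because the iterates may avoid it. We are not aware of an earlier lower bound on the failure probability of an unlimited run on a Gaussian design.

In this article, we prove such bounds without following the iterates. The idea is simplest for centered covariates. The quantile level $\tau$ then enters only through the intercept update, which is an order statistic. Hence the whole run depends on $\tau$ only through $\lceil n\tau\rceil$. In contrast, we show that the oracle fit on a Gaussian design typically changes when $n\tau$ moves by $s^{-1/2}$, up to logarithmic factors. One run therefore has to serve many problems with different solutions. For uncentered covariates and fixed $\tau$, we obtain a similar ambiguity from a Poisson sample with heavy-tailed errors: the run cannot count the observations that stay far from the fit.

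Section 2 states the model. Section 3 describes QICD and its invariance. Section 4 gives the lower bounds, Section 5 gives examples, and Section 6 discusses their scope. The proofs are in the Appendix.

## 2. NONCONVEX PENALIZED QUANTILE REGRESSION

Write $r_i(\beta)=Y_i-\mathbf x_i^T\beta$, $u^-=\max(-u,0)$ and $\rho_\tau(u)=\tau u+u^-$. Define

$$
L_\tau(\beta)=\sum_i\rho_\tau(r_i(\beta)),\qquad 
Q_\tau(\beta)=n^{-1}L_\tau(\beta)+\sum_{j=1}^p p_\lambda(|\beta_j|). \tag{1}
$$

The penalty is continuous, nondecreasing and concave on $[0,\infty)$, with $p_\lambda(0)=0$ and $p'_\lambda(0+)<\infty$. The zero penalty is allowed. SCAD (Fan and Li 2001) has derivative $\min\{\lambda,(a\lambda-u)_+/(a-1)\}$ with $a>2$, and MCP (Zhang 2010) has derivative $(\lambda-u/a)_+$ with $a>1$.

A point is *stationary* if all directional derivatives of $Q_\tau$ there are nonnegative. The covariates are *centered* if their sample means have been subtracted.

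Fix $A\subset\{1,\dots,p\}$ with $|A|=s$, and put $d=s+1$. Let $\mathcal B_A$ be the space of vectors supported on $\{0\}\cup A$. The oracle estimator $\widehat\beta(\tau)$ minimizes $L_\tau$ over $\mathcal B_A$. Fix $\tau_0\in(0,1/2)$. We use two conditions.

**(C1)** The design columns indexed by $\{0\}\cup A$ span the same space as $[U,G]$, and $Y-\epsilon$ lies in this space. Here $U$ is $n\times q$ with first column $\mathbf 1$, and $G$ is $n\times m$ with $q+m=d$. The entries of $G$ are iid $N(0,1)$ and independent of $(U,\epsilon)$. Almost surely, any $q+1$ rows of $[U,\epsilon]$ are linearly independent. Finally, $q+1\le d/100$ and $d\le\tau_0^2n/100$.

This condition permits any nonsingular covariance for the active Gaussian covariates. The errors may depend on $U$, and the inactive covariates are unrestricted.

**(C2)** Before any centering, the $x_{ij}$ are iid $N(0,1)$ and $Y_i=\sum_{j\in A}x_{ij}\beta_j^*+\epsilon_i$. The errors are iid and independent of the covariates. They have a finite mean and a fixed bounded, continuous, positive density $f$. The penalty is SCAD or MCP with fixed $a$. With $\Lambda=\log\max(n,p)$,

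$$
s\to\infty,\qquad s\lambda^2\to0,\qquad \frac{s\Lambda}{n\lambda^2}\to0,\qquad 
\max_{j\in A}|\beta_j^*|=O(1),\qquad \frac{\min_{j\in A}|\beta_j^*|}{\lambda}\to\infty .
$$

For large $n$, (C2) implies (C1) with $q=1$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 3. THE QICD ALGORITHM

### 3.1 THE ITERATION

Given $\beta^{(t)}$, QICD forms the convex surrogate

$$
n^{-1}L_\tau(\beta)+\sum_{j=1}^p p_\lambda'\big(|\beta_j^{(t)}|+\big)|\beta_j|. \tag{2}
$$

Starting at $\beta^{(t)}$, an inner loop minimizes (2) exactly over one coordinate at a time. We assume that no design column is zero, and we break ties by taking the smallest minimizer. The next point $\beta^{(t+1)}$ is an inner iterate or a cluster point of the inner iterates.

The update order, the stopping decisions and the choice among cluster points may follow any fixed measurable rules that look only at the iterates. This covers cyclic updates, tolerances on coefficient changes, and loops of infinite length. A terminated run is extended as a constant sequence. Let $\Omega$ be the set of cluster points of $\{\beta^{(t)}\}$. Let $\widetilde\beta$ be the reported iterate or cluster point, also selected by such a rule.

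By concavity, a point that does not increase (2) does not increase $Q_\tau$. Hence $Q_\tau(\beta^{(t)})$ is nonincreasing, and $Q_\tau$ is constant on $\Omega$. If $\beta^{(0)}=0$, every minimizer of every coordinate subproblem lies in

$$
\mathcal L_\tau=\{\beta:Q_\tau(\beta)\le Q_\tau(0)\}.
$$

### 3.2 AN INVARIANCE OF THE COORDINATE DESCENT STEP

For a set $\mathcal N$ of observations, a vector $V\in\mathbb R^p$ and a number $\nu$, define

$$
F_\nu(\beta)=\sum_{i\in\mathcal N}r_i(\beta)^- -\sum_{j=1}^pV_j\beta_j-\nu\beta_0. \tag{3}
$$

With centered covariates, $L_\tau$ equals $F_{n\tau}$ up to a constant, where $V=0$ and $\mathcal N$ is the whole sample.

**Lemma 1.** *Run QICD with $F_\nu$ in place of $L_\tau$, keeping the penalty, the initial value and the rules fixed. For each integer $k$, the run is the same for all $\nu\in(k-1,k]$, or is undefined for all of them.*

*Let $J_k$ be the set of $\nu\in(k-1,k]$ for which some point of $\Omega$ minimizes $F_\nu$ over $\mathcal B_A$, with $J_k=\emptyset$ for an undefined run. Then $J_k$ is an interval. A point of $\Omega$ that is such a minimizer for one $\nu\in J_k$ is a minimizer for all $\nu\in J_k$.*

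## 4. NONCONVERGENCE THEORY

Lemma 2 is the main probabilistic step. It shows that the oracle fit reacts to changes that QICD cannot detect. The proof studies the dual variables of the fit, which are the regression rank scores of Gutenbrunner and Jurečková (1992) up to a shift. For related results in fixed dimension, see Portnoy (1991) on breakpoints in $\tau$ and Knight (2008) on the interpolated observations.

**Lemma 2.** *Assume (C1). Let $0<h\le1$ and $\tau,\tau+h/n\in[\tau_0,1-\tau_0]$. Suppose that either (a) the covariates are centered, or (b) $q=1$ and the columns in $A$ form $G$. Then $\widehat\beta(\tau)$ is almost surely unique, with exactly $d$ zero residuals. For absolute constants $c$ and $C$,*

$$
P\big\{\widehat\beta(\tau)\text{ minimizes }L_\tau(\beta)-h\beta_0\text{ over }\mathcal B_A\big\}\le C\exp\{-c(h^2d)^{1/3}\}. \tag{4}
$$

Lemma 3 rules out other stationary points. It is an auxiliary result of a familiar kind, proved by sparsity arguments like those of Belloni and Chernozhukov (2011) and Zhang and Zhang (2012). Put $R_n=s\Lambda/\lambda^2$.

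**Lemma 3.** *Assume (C2), with or without centering. With probability tending to one, the following hold for all $\tau\in[\tau_0,1-\tau_0]$:*

1. *every stationary point in $\mathcal L_\tau$ belongs to $\mathcal B_A$ and minimizes $L_\tau$ there;*
2. *$\mathcal L_\tau$ is compact, and $|r_i(\beta)-\epsilon_i|<R_n$ for all $i$ and all $\beta\in\mathcal L_\tau$.*

*This remains true, uniformly, if the number of observations in (1) is between $n/2$ and $2n$.*

Our first theorem is a finite-sample bound for every penalty in Section 2.

**Theorem 1.** (QICD misses the oracle) *Assume (C1) with centered covariates. Let $\tau$ be independent of the data and uniform on $I_k=((k-1)/n,k/n]\subset[\tau_0,1-\tau_0]$, where $k$ is an integer. The tuning parameter and the initial value may be any functions of the data and $k$. For an absolute constant $C$,*

$$
P\{\widehat\beta(\tau)\in\Omega\}\le C\,\frac{\log^{3/2}s}{\sqrt s}. \tag{5}
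$$

*Suppose also that, given the design, the $Y_i$ are independent with densities at most $\bar f$. Then for every $\eta>0$,*

$$
P\Big\{\max_i\big|\mathbf x_i^T(\widetilde\beta-\widehat\beta(\tau))\big|\le\frac\eta n\Big\}\le4\bar f\eta+C\,\frac{\log^{3/2}s}{\sqrt s}. \tag{6}
$$

With the zero penalty and $p=s$, Theorem 1 bounds the probability that coordinate descent solves ordinary quantile regression. If $\lambda$ is selected from $\ell$ prespecified values by a criterion that involves $\tau$, a union bound multiplies the right side of (5) by $\ell$.

**Theorem 2.** (No stationary cluster point) *Assume (C2) with centered covariates. Let $\beta^{(0)}=0$, and let $\tau$ be as in Theorem 1. With probability tending to one:*

1. *$\widehat\beta(\tau)$ is the global minimizer of $Q_\tau$ and its only stationary point in $\mathcal L_\tau$;*
2. *$\Omega$ is nonempty and contains no stationary point.*

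If (2) is minimized jointly over all coordinates, every cluster point minimizes its own surrogate and is stationary. On the event of Theorem 2, that iteration converges from zero to the oracle. Thus the failure comes from the coordinate descent step.

The last theorem needs neither centering nor a random quantile level.

**Theorem 3.** (Fixed quantile level) *Assume (C2) without centering, and let $\beta^{(0)}=0$. Let the number of observations be Poisson with mean $n$, keeping the factor $n^{-1}$ in (1) and (2). Suppose that*

$$
p/\mu_n^2\to0,\qquad\text{where }\ \mu_n=n\min\{P(\epsilon_1>R_n),\,P(\epsilon_1<-R_n)\}. \tag{7}
$$

*Fix $\tau\in(0,1)$. Let $b$ be its denominator in lowest terms, with $b=\infty$ if $\tau$ is irrational. Then*

$$
\limsup_{n\to\infty}P\{\Omega\text{ contains a stationary point of }Q_\tau\}\le 1/b.
$$

## 5. EXAMPLES

### 5.1 THREE OBSERVATIONS

Take covariate values $(-3,1,2)$, responses $(0,1,0)$ and no penalty. For every $\tau\in(1/3,2/3]$, the run from zero stays at zero, where $L_\tau=\tau$. The line $3/4+x/4$ has loss $5(1-\tau)/4$, which is smaller when $\tau>5/9$. Theorem 1 says that, under (C1), such failures occupy nearly all of $I_k$ when $s$ is large.

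### 5.2 RANDOM DESIGNS

Condition (C2) holds for normal errors and unit nonzero coefficients when $s\asymp n^{1/3}$, $\lambda=n^{-1/4}$ and $\log p\asymp n^{1/7}$.

For Theorem 3, take $t_3$ errors, unit nonzero coefficients, $s\asymp n^{1/40}$, $\lambda=n^{-1/40}$ and $p\asymp n^{3/2}$. Then $\mu_n\asymp n^{31/40}/\log^3n$, so (7) holds. The limiting failure probability is at least $0.9$ at $\tau=0.3$ and $\tau=0.7$, and at least $0.5$ at the median.

Condition (C1) also covers the heteroscedastic simulation model of Peng and Wang (2015), once the number of signals is enlarged so that $400\le d\le\tau_0^2n/100$. In that model $X_1=\Phi(\widetilde X_1)$, the error is multiplied by $0.7X_1$, and $\widetilde X_1$ is jointly Gaussian with the other covariates. The other $s-1$ active covariates have $s-2$ independent standard normal combinations that are independent of $\widetilde X_1$. These form $G$. The intercept, $X_1$ and the remaining orthogonal combination form $U$, so $q=3$.

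## 6. DISCUSSIONS

The regularity assumption in the convergence theorem for QICD cannot be replaced by a continuous design, good conditioning, strong signals, or uniqueness of the stationary point in the initial level set. Theorem 2 has all four properties.

The results concern exact optimization, and they do not imply that QICD estimates poorly. The separation in (6) has order $1/n$, which is below the sampling error. The bounds are also uninformative for very small $s$, such as the value 5 in the original simulations.

We have analyzed the exact update in Equation (9) of Peng and Wang (2015). Kim and Basu (2025) point out that holding the weighted-median weights at their current values gives a different update. The two updates agree at $\tau=1/2$, and we make no claim about this variant at other levels.

We do not know whether the rate in (5) is sharp, or whether $1/b$ in Theorem 3 can be replaced by zero.

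## APPENDIX A: SOME STANDARD RESULTS

**(A1)** (Koenker and Bassett 1978) Let $X$ be the design matrix. The subgradients of $L_\tau$ are the vectors $-X^T\psi$, where $\psi\in[\tau-1,\tau]^n$ and $\psi_i=\tau-I(r_i<0)$ whenever $r_i\ne0$. For a design with $d$ linearly independent columns, some minimizer interpolates $d$ observations with linearly independent rows.

**(A2)** (Anderson 1955) Shifting a centered Gaussian vector cannot increase its probability of lying in a closed convex set that is symmetric about zero.

**(A3)** (The Wishart integral) Let $S=BB^T$, where $B$ is an $(m-1)\times m$ standard Gaussian matrix. For $\alpha\ge0$ and positive semidefinite $\Gamma$,
$$E\big[(\det S)^\alpha e^{-\operatorname{tr}(\Gamma S)/2}\big]=c_{m,\alpha}\det(I+\Gamma)^{-\alpha-m/2}.$$

**(A4)** (Davidson and Szarek 2001) The operator norm of an $n\times k$ standard Gaussian matrix exceeds $\sqrt n+\sqrt k+u$ with probability at most $e^{-u^2/2}$.

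**(A5)** (van der Vaart and Wellner 1996, Lemma 2.3.7) Let $Z_i$ be iid, and let $\varsigma_i$ be independent random signs. If $Eg(Z_1)^2\le1$ throughout a class of functions and $nu^2\ge8$, then
$$P\Big\{\sup_g\Big|n^{-1}\sum_i g(Z_i)-Eg\Big|>u\Big\}\le4P\Big\{\sup_g\Big|n^{-1}\sum_i\varsigma_ig(Z_i)\Big|>u/4\Big\}.$$

## APPENDIX B: PROOFS

**Proof of Lemma 1.** The slope updates do not involve $\nu$. The right derivative of $F_\nu$ in $\beta_0$ is $\#\{i\in\mathcal N:r_i\le0\}-\nu$. The intercept update is therefore the smallest $\beta_0$ at which this count is at least $\lceil\nu\rceil=k$. By induction, the run does not depend on $\nu\in(k-1,k]$.

For each such $\nu$, descent makes $n^{-1}F_\nu+\sum_jp_\lambda(|\beta_j|)$ constant on $\Omega$. Subtracting these functions for two values of $\nu$ shows that $\beta_0$ is constant on $\Omega$.

Now let $\beta',\beta''\in\Omega$ minimize $F_{\nu'}$ and $F_{\nu''}$ over $\mathcal B_A$. The difference $F_\nu(\beta')-F_\nu(\beta'')$ does not depend on $\nu$. It is nonpositive at $\nu'$ and nonnegative at $\nu''$, so it is zero. Hence $J_k$ is the set of $\nu\in(k-1,k]$ at which $\beta'$ is a minimizer. This set is convex because $F_\nu$ is affine in $\nu$. □

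**Proof of Lemma 2.** Condition on $(U,\epsilon)$. Almost surely, any $d$ rows of $[U,G]$ and any $d+1$ rows of $[U,G,\epsilon]$ are linearly independent. Thus each set $K$ of $d$ observations determines one fit in $\mathcal B_A$, and its residuals vanish exactly on $K$. Fix $K$.

*Step 1: The optimality conditions.* Let $\psi^0$ be the vector orthogonal to $[U,G]$ with $\psi_i^0=\tau-I(r_i<0)$ for $i\notin K$. Let $u$ be the vector supported on $K$ that has $\mathbf 1^Tu=1$ and is orthogonal to the design columns in $A$. By (A1), the fit minimizes $L_\tau-\eta\beta_0$ over $\mathcal B_A$ if and only if
$$(\psi^0-\eta u)_K\in[\tau-1,\tau]^K.$$
If this vector is in the open cube, zero is interior to the subdifferential, so the minimizer is unique.

Put $\theta=1$ in case (a) and $\theta=0$ in case (b). For $\eta\in\{0,h/2\}$, define
$$v=u-\theta\mathbf 1/n,\qquad \psi=\psi^0-\eta v,\qquad \tau'=\tau+\theta\eta/n.$$
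In both cases $U^T\psi$ and $U^Tv$ are nonrandom, and

$$
G^T\psi=G^Tv=0,\qquad \psi_i=\tau'-I(r_i<0),\quad v_i=-\theta/n\quad(i\notin K). \tag{B.1}
$$

Write $\sigma_i(\psi)=\min(\tau'-\psi_i,\ \psi_i-\tau'+1)$. The fit minimizes $L_\tau-\eta\beta_0$ exactly on the event
$$\mathcal A_K=\{\sigma_i(\psi)\ge0\text{ for all }i\in K\}.$$
With $\eta=h/2$, it minimizes both $L_\tau$ and $L_\tau-h\beta_0$ exactly on
$$\mathcal A_K'=\{\sigma_i(\psi)\ge h|u_i|/2\text{ for all }i\in K\}.$$

*Step 2: The joint law of $\psi$ and $u$.* The vectors supported on $K$ and orthogonal to $[U,\epsilon]$ form a space of dimension $m-1$. Let the columns of $W$ be an orthonormal basis of it. Put $\Pi=I-WW^T$ and $B=W^TG$.

Choose an orthogonal $m\times m$ matrix $[e,E]$, as a measurable function of $B$, with $Be=0$. Put $z=Ge=\Pi Ge$ and $H=\Pi GE$. Since $\Pi G$ is independent of $B$ and its law is invariant under right rotations, $B$, $z$ and $H$ are independent. The columns of $H$ are iid $N(0,\Pi)$.

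The matrices $[U_K,z_K]$ and $[U_K,\epsilon_K]$ have the same column space. Indeed, both have rank $q+1$ and are orthogonal to $W_K$. The residual vector is therefore obtained by interpolating $\epsilon$ on $K$ with the columns $[U,z]$, so it is a function of $z$.

It follows that $\phi=\Pi\psi$ and $w=\Pi v$ are functions of $z$. Off $K$ they are given by (B.1). On $K$ they lie in the span of $[U_K,z_K]$, and they are determined by their inner products with $U$ and $z$.

Write $w=\kappa\phi+w_\perp$ with $w_\perp\perp\phi$. Put $M=(BE)^T$, so that $M^TM=BB^T=S$. Multiplying the first two identities in (B.1) by $E^T$ gives
$$W^T\psi=-M^{-1}H^T\phi,\qquad W^Tv-\kappa W^T\psi=-M^{-1}H^Tw_\perp .$$
Given $z$, this pair has the law of $(\|\phi\|y_1,\|w_\perp\|y_2)$, where $y_1,y_2$ are iid $N(0,S^{-1})$ given $S$.

By (A3), $y_1$ has density proportional to $(1+\|y_1\|^2)^{-(m+1)/2}$. Consequently,

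$$
\text{given } z,\ \ \psi\text{ has density proportional to }\|\psi\|^{-(m+1)}\text{ on }\phi+\operatorname{col}(W). \tag{B.2}
$$

Again by (A3), the pair $(y_1,y_2)$ has the matrix $t$ density proportional to
$$\det(I+y_1y_1^T+y_2y_2^T)^{-(m+2)/2}=\Big[(1+\|y_1\|^2)\big\{1+y_2^T(I+y_1y_1^T)^{-1}y_2\big\}\Big]^{-(m+2)/2}.$$
Given $y_1$, this is a $t$ density in dimension $m-1$ with three degrees of freedom. We may therefore write $y_2=(\xi+\zeta y_1)/\chi$. Here $\xi\sim N(0,I_{m-1})$, $\zeta\sim N(0,1)$, and $\chi$ is the square root of a $\chi^2_3$ variable. These are independent of each other and of $(z,\psi)$. Hence

$$
u=(\text{a function of }z,\psi,\zeta,\chi)+\frac{\|w_\perp\|}{\chi}\,W\xi. \tag{B.3}
$$

Each row of $W_K$ is nonzero, since the other $d-1$ rows of $[U_K,\epsilon_K]$ already have rank $q+1$. By (B.2), $\psi_K$ almost surely avoids the boundary of the cube. For $\eta=0$, this and (A1) prove the assertion on uniqueness. For $\eta=h/2$, which we use from now on, uniqueness gives

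$$
\sum_KP(\mathcal A_K)\le1. \tag{B.4}
$$

*Step 3: Many coordinates need slack.* We claim that $\|w_\perp\|\ge1/(2\sqrt d)$ on $\mathcal A_K$. The indicator vector $\mathbf 1_K$ is fixed by $\Pi$. Thus $\mathbf 1_K^Tw=1-\theta d/n\ge3/4$ and $|\mathbf 1_K^T\phi|=|\mathbf 1_K^T\psi|\le d$.

If $|\kappa|\le1/(4d)$, then $\mathbf 1_K^Tw_\perp\ge1/2$, which gives the claim. Otherwise, each coordinate of $w_\perp$ off $K$ has absolute value at least $\tau_0/(4d)-1/n\ge\tau_0/(8d)$. The claim then follows from $(n-d)\tau_0^2\ge99d$.

Define
$$K'=\{i\in K:|(W\xi)_i|\ge1/4\},\qquad \delta=\frac{h}{16\chi\sqrt d}.$$
Apply (A2) to (B.3), conditionally on $(z,\psi,\zeta,\chi)$. Together with the claim, this yields

$$
P(\mathcal A'_K)\le P\{\mathcal A_K,\ \sigma_i(\psi)\ge\delta\text{ for all }i\in K'\}. \tag{B.5}
$$

The pair $(K',\delta)$ is independent of $(z,\psi)$.

The vector $(W\xi)_K$ has the law of $\xi'-\xi''$, where $\xi'\sim N(0,I_d)$ and $\xi''$ is its projection on a fixed space of dimension $q+1\le d/100$. A standard normal exceeds $1/2$ in absolute value with probability above $0.6$. By Chernoff bounds, the following both hold except with probability $2e^{-cd}$: at least $d/2$ coordinates have $|\xi'_i|\ge1/2$, and $\|\xi''\|^2\le d/80$. In that case at most $d/5$ coordinates have $|\xi''_i|>1/4$, so $|K'|\ge0.3d$.

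*Step 4: Slack is unlikely.* Fix $z$, $\delta$ and $K'$ with $|K'|\ge0.3d$. We may assume $\delta\le1/2$, since otherwise the event in (B.5) is empty. The vectors of $\operatorname{col}(W)$ supported on $K'$ form a space $\mathcal V$ of dimension at least $|K'|-q-1\ge d/4$.

Consider a translate of $\mathcal V$ in $\phi+\operatorname{col}(W)$. Let $\mathcal C$ be its part on which $\mathcal A_K$ holds, and let $\mathcal C'\subset\mathcal C$ be its part on which the event in (B.5) holds. If $\mathcal C'$ is nonempty, choose $\psi^\circ\in\mathcal C'$ and apply the map
$$\psi\mapsto\psi+\delta(\psi-\psi^\circ).$$
On $\mathcal C'$, this map changes only coordinates in $K'$, each by at most $\delta$. It therefore sends $\mathcal C'$ injectively into $\mathcal C$. Its Jacobian is at least $(1+\delta)^{d/4}\ge e^{\delta d/8}$.

The map increases $\|\psi\|^2$ by at most $2\delta d$, whereas $\|\psi\|^2\ge(n-d)\tau_0^2\ge99d$. So the density (B.2) at the image is at least $e^{-\delta d/99}$ times its original value. The mass of $\mathcal C'$ is thus at most $e^{-\delta d/10}$ times that of $\mathcal C$.

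Integrating over the translates and then over $(z,K',\delta)$, we get
$$P(\mathcal A_K')\le P(\mathcal A_K)\Big[E\,e^{-h\sqrt d/(160\chi)}+2e^{-cd}\Big].$$
Split the expectation at $\chi=(h^2d)^{1/6}$ and use $P(\chi>x)\le Ce^{-x^2/4}$. The bracket is at most $C\exp\{-c(h^2d)^{1/3}\}$. Summing over $K$ with (B.4) proves (4). □

**Proof of Lemma 3.** Centering is a linear reparametrization that preserves residuals and slopes, so we work without it. We take $n$ observations. A sample size between $n/2$ and $2n$ amounts to multiplying the penalty by a factor in $[1/2,2]$, which changes only the constants below. Both penalties satisfy
$$p_\lambda(u)\ge\tfrac\lambda2\min(u,\lambda),\qquad(\lambda-u)_+\le p'_\lambda(u)\le\lambda,\qquad p'_\lambda(u)=0\ \ (u\ge a\lambda).$$

*Step 1: Uniform bounds.* By (A4) and a union bound, with probability at least $1-e^{-n}$,

$$
\|X_T\|_{\rm op}^2\le C(n+|T|\Lambda)\quad\text{for all }T\subset\{0,\dots,p\}. \tag{B.6}
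$$

With probability tending to one, we also have

$$
\Big\|n^{-1}\sum_i\mathbf x_{iT}I\{(\mathbf x_{iT},Y_i)\in\mathcal H\}-E\big[\mathbf x_{T}I\{(\mathbf x_T,Y)\in\mathcal H\}\big]\Big\|\le C\sqrt{|T|\Lambda/n} \tag{B.7}
$$

for all $T\ni0$ with $|T|\le n/\Lambda$ and all half-spaces $\mathcal H$, including the whole space.

To see this, fix $|T|=k$ and test the vector against a $1/2$-net of the unit sphere of size at most $5^k$. The resulting functions have second moment at most 1. By Sauer's lemma, they give at most $(p+1)^k5^k(n+1)^{k+2}\le e^{Ck\Lambda}$ vectors of sample values. On (B.6), each such vector has squared norm at most $Cn$. By (A5) and Hoeffding's inequality, a deviation above $u$ has probability at most $4e^{-n}+8e^{Ck\Lambda-cnu^2}$. Take $u$ to be a large multiple of $\sqrt{k\Lambda/n}$ and sum over $k$.

We work on these events, and also on the events $\max_{i,j}|x_{ij}|\le C\sqrt\Lambda$ and $n^{-1}\sum_i|\epsilon_i|\le C$, whose probabilities tend to one. Then $Q_\tau(0)\le n^{-1}\sum_i|Y_i|\le C\sqrt s$.

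*Step 2: Stationary points are sparse.* Let $\beta\in\mathcal L_\tau$ be stationary. The surrogate formed at $\beta$ has the same directional derivatives there as $Q_\tau$. Hence, for some $\psi$ as in (A1), the vector $g=n^{-1}X^T\psi$ satisfies $g_0=0$, $|g_j|\le\lambda$, and $g_j=p'_\lambda(|\beta_j|)\operatorname{sign}(\beta_j)$ for every nonzero slope.

The bound on $Q_\tau(0)$ allows at most $C\sqrt s/\lambda^2$ slopes with $|\beta_j|\ge\lambda/2$. If $l$ slopes have $0<|\beta_j|<\lambda/2$, then (B.6) and $\|\psi\|^2\le n$ give $l\lambda^2/4\le C(1+l\Lambda/n)$. Thus $l\le C/\lambda^2$. The set $T=\{0\}\cup A\cup\operatorname{supp}(\beta)$ therefore has $|T|\le C\sqrt s/\lambda^2=o(n/\Lambda)$.

*Step 3: Stationary points are oracle fits.* Let $\Delta_j=\beta_j-\beta_j^*$ for $j\ge1$, where $\beta_j^*=0$ off $A$. Let $Z\sim N(0,1)$ be independent of $\epsilon_1$, and put
$$\pi=P(\epsilon_1<\beta_0+\|\Delta\|Z),\qquad\gamma=Ef(\beta_0+\|\Delta\|Z).$$
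In these population quantities $\beta$ is held fixed. Gaussian integration by parts gives $E[x_j\{\tau-I(r(\beta)<0)\}]=-\gamma\Delta_j$.

Almost surely, no fit supported on $T$ has more than $|T|$ zero residuals. By (B.6), replacing their $\psi_i$ by $\tau$ changes $g_T$ by at most $C\sqrt{|T|/n}$ in norm. Now (B.7) yields

$$
(\tau-\pi)^2+\sum_{j\in T\setminus\{0\}}(g_j+\gamma\Delta_j)^2\le\omega^2,\qquad\omega=C\sqrt{|T|\Lambda/n}=o(1). \tag{B.8}
$$

For slopes in $T\setminus A$, the terms $g_j$ and $\gamma\Delta_j$ do not have opposite signs. Hence $\gamma\|\Delta\|\le\omega+\lambda\sqrt s=o(1)$.

Since $\pi\in[\tau_0/2,1-\tau_0/2]$, Markov's inequality gives $|\beta_0|\le C(1+\|\Delta\|)$. If $\|\Delta\|\le1$, positivity and continuity of $f$ give $\gamma\ge c$. If $\|\Delta\|>1$, then
$$\gamma=\|\Delta\|^{-1}E\varphi\{(\epsilon_1-\beta_0)/\|\Delta\|\}\ge c/\|\Delta\|,$$
where $\varphi$ is the standard normal density. This contradicts $\gamma\|\Delta\|=o(1)$. Thus $\gamma\ge c$.

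Each nonzero slope outside $A$ now satisfies
$$|g_j+\gamma\Delta_j|\ge(\lambda-|\beta_j|)_++\gamma|\beta_j|\ge c\lambda.$$
If there were $l\ge1$ such slopes, (B.8) would give $l\lambda^2\le C(l+s+1)\Lambda/n$, contrary to (C2). Hence $T=\{0\}\cup A$ and $\omega=o(\lambda)$.

For $j\in A$, (B.8) now gives $|\Delta_j|\le C\lambda$. Therefore $|\beta_j|>a\lambda$ and $g_j=0$. This proves assertion 1.

*Step 4: The level set.* For any $\beta\in\mathcal L_\tau$, write $\beta=\beta'+\beta''$, where $\beta'$ holds the intercept and the slopes of size at least $\lambda$. The penalty bound gives $\|\beta'\|_0\le C\sqrt s/\lambda^2$ and $\|\beta''\|_1\le C\sqrt s/\lambda$. The loss bound and (B.6) then give $n^{-1}\sum_i|\mathbf x_i^T\beta'|\le C\sqrt s/\lambda$.

One of the half-spaces $\{\pm\mathbf x^T\beta'\ge\|\beta'\|\}$ has probability at least $P(Z\ge1)>0.15$. By the intercept coordinate of (B.7), it contains at least $n/10$ observations. Thus $\|\beta'\|\le C\sqrt s/\lambda$, and so $\|\beta-\beta^*\|_1\le Cs/\lambda^2$, with $\beta_0^*=0$. The closed set $\mathcal L_\tau$ is therefore bounded, and $|r_i(\beta)-\epsilon_i|\le Cs\sqrt\Lambda/\lambda^2<R_n$ for large $n$. □

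**Proof of Theorem 1.** Suppose that $\mathcal T\subset I_k$ depends only on the data, and that a single vector minimizes $L_\tau$ over $\mathcal B_A$ for every $\tau\in\mathcal T$. This vector is a minimizer throughout the convex hull of $\mathcal T$.

By centering, $L_{\tau+h/n}$ equals $L_\tau-h\beta_0$ up to a constant. So each $\tau\in\mathcal T$ either lies within $h/n$ of $\sup\mathcal T$, or is a level at which $L_\tau$ and $L_\tau-h\beta_0$ share a minimizer. Lemma 2 and Fubini's theorem give

$$
P(\tau\in\mathcal T)\le h+C\exp\{-c(h^2d)^{1/3}\}\le Cs^{-1/2}\log^{3/2}s. \tag{B.9}
$$

Here $h$ is a large multiple of $s^{-1/2}\log^{3/2}s$. If that value exceeds 1, the final bound is trivial. By Lemma 1 we may take $\mathcal T=J_k/n$, which proves (5).

For (6), note that $\widetilde\beta$ does not depend on $\tau\in I_k$. Let $\mathcal T$ consist of the levels at which the event in (6) holds, $\widehat\beta(\tau)$ is unique with $d$ zero residuals, and its other residuals exceed $2\eta/n$ in absolute value. The residuals of two such oracle fits differ by at most $2\eta/n$. The fits therefore interpolate the same observations and coincide, so (B.9) applies.

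It remains to bound the chance of a small nonzero residual at a fixed $\tau$. If $r_i(\widehat\beta(\tau))>0$, convexity shows that $\widehat\beta(\tau)$ is the unique minimizer over $\mathcal B_A$ of
$$\sum_{l\ne i}\rho_\tau(r_l(\beta))-\tau\mathbf x_i^T\beta.$$
This function does not involve $Y_i$. Hence $P\{0<r_i(\widehat\beta(\tau))\le2\eta/n\}\le2\bar f\eta/n$. The same bound holds for negative residuals. Summing over $i$ gives the term $4\bar f\eta$. □

**Proof of Theorem 2.** On the event of Lemma 3, $Q_\tau$ attains its global minimum in the compact set $\mathcal L_\tau$. A global minimizer is stationary, and every stationary point in $\mathcal L_\tau$ is an oracle fit. That fit is almost surely unique by Lemma 2. This proves assertion 1.

The iterates stay in $\mathcal L_\tau$, so $\Omega$ is a nonempty subset of it. Assertion 2 now follows from (5). □

**Proof of Theorem 3.** Choose $\tau_0<\min(\tau,1-\tau)$. The sample size lies in $[n/2,2n]$ with probability tending to one. We apply Lemmas 2 and 3 conditionally on it.

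*Step 1: Reduction to (3).* Divide the observations into $\mathcal N_+$, $\mathcal N_-$ and $\mathcal N$, according as $\epsilon_i>R_n$, $\epsilon_i<-R_n$ or $|\epsilon_i|\le R_n$. Let $n_\pm=|\mathcal N_\pm|$. Let $S_+,S_-,S_0\in\mathbb R^p$ be the sums of the covariates over the three groups.

On the event of Lemma 3, the residuals in $\mathcal N_\pm$ have fixed strict signs on $\mathcal L_\tau$. So $L_\tau-F_\nu$ is constant on a neighborhood of $\mathcal L_\tau$, where
$$\nu=\tau|\mathcal N|+\tau n_+-(1-\tau)n_-,\qquad V=\tau S_0+\tau S_+-(1-\tau)S_- .$$

At each actual coordinate step, the minimizers form a compact interval within $\mathcal L_\tau$. The corresponding convex function built from $F_\nu$ differs by a constant near that interval, so it has the same minimizers. By induction, the actual run is the run of Lemma 1. The intervals $J_k$ of that lemma depend only on $\mathcal D$, which denotes $V$ together with the unordered observations in $\mathcal N$.

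Fix a positive integer $j$ such that $h=j\tau-\lfloor j\tau\rfloor>0$. Define
$$\mathcal E(\mathcal D)=\bigcup_k\{x\in J_k:x+h\notin J_k\}.$$

Suppose that $\Omega$ contains a stationary point. On the event of Lemma 3, this point is $\widehat\beta(\tau)$. By local agreement and convexity it minimizes $F_\nu$ over $\mathcal B_A$, so $\nu\in J_{\lceil\nu\rceil}$.

If also $\nu+h\in J_{\lceil\nu\rceil}$, Lemma 1 shows that $\widehat\beta(\tau)$ minimizes $F_\nu-h\beta_0$ over $\mathcal B_A$. It then minimizes $L_\tau-h\beta_0$ there as well. By case (b) of Lemma 2, this has probability $o(1)$. Therefore

$$
P\{\Omega\text{ contains a stationary point}\}\le P\{\nu\in\mathcal E(\mathcal D)\}+o(1). \tag{B.10}
$$

*Step 2: Shifting $\nu$.* By Poisson thinning, the three groups are independent. The counts $n_\pm$ are Poisson with means at least $\mu_n$, and $S_\pm\sim N(0,n_\pm I_p)$ given $n_\pm$. Condition (7) implies $\mu_n\to\infty$.

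For a fixed integer $l\ge0$, the laws of $(n_+,S_+)$ and $(n_++l,S_+)$ are at total variation distance $o(1)$. Indeed, their first marginals are at distance $O(\mu_n^{-1/2})$. Given a first coordinate $x\ge\mu_n/2$, their second coordinates are $N(0,xI_p)$ and $N(0,(x-l)I_p)$. These have Kullback–Leibler divergence $O(p/\mu_n^2)=o(1)$, and Pinsker's inequality applies. The same argument holds for $(n_-,S_-)$.

Adding $j-\lfloor j\tau\rfloor$ to $n_+$ and $\lfloor j\tau\rfloor$ to $n_-$, with $S_\pm$ held fixed, adds $h$ to $\nu$ and leaves $\mathcal D$ unchanged. Thus, for each fixed integer $i\ge0$,
$$P\{\nu+ih\in\mathcal E(\mathcal D)\}=P\{\nu\in\mathcal E(\mathcal D)\}+o(1).$$

*Step 3: Counting.* The points $\nu,\nu+h,\dots,\nu+(\ell-1)h$ meet at most $\ell h+2$ of the intervals $(k-1,k]$. In each of these, at most one of the points belongs to $\mathcal E(\mathcal D)$, because $J_k$ is an interval. Taking expectations gives
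$$\limsup_{n\to\infty}P\{\nu\in\mathcal E(\mathcal D)\}\le h+2/\ell .$$

Let $\ell\to\infty$. If $\tau$ has denominator $b$, we can choose $j$ with $h=1/b$. If $\tau$ is irrational, we can make $h$ arbitrarily small. The theorem follows from (B.10). □
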